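\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xa}{x_{\parallel}}
\newcommand{\xb}{x_{\perp}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Exponential rate of the eigenvector spectral distribution]{Exact exponential convergence rate of the eigenvector empirical spectral distribution under finite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the probability that the eigenvector empirical spectral distribution (VESD) of an $n\times n$ sample covariance matrix is at Kolmogorov distance at least $\eps$ from its limit, when dimension and sample size are proportional. The entries are real and i.i.d.\ with mean zero and variance one, and no further moment is assumed. Suppose that the coordinates of the unit vector defining the VESD, multiplied by $\sqrt n$, have an asymptotically sub-Gaussian profile. We show that, for every sufficiently small fixed $\eps$, the probability equals $\exp\{-n\Gamma(\eps)+o(n)\}$, where $\Gamma$ is the explicit exponent of a Haar distributed eigenmatrix. Under the same assumptions we prove a Sanov type theorem at all measures whose density with respect to the limit is uniformly close to one. For entries with a polynomial tail, the condition on the vector is also necessary for the exact exponent, and convergence is exponentially fast if and only if the rescaled squared coordinates are uniformly integrable.
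\end{abstract}

\maketitle

\section{Introduction and main results}\label{s1}

Let $X=(X_{ij})$ be an $n\times N$ random matrix with columns $X_1,\dots,X_N$, let $T_N$ be a nonrandom symmetric $N\times N$ matrix, and put
\[
S_n=S(X)=\frac1N XT_NX^\top .
\]
The following assumptions are in force throughout the paper.
\begin{itemize}
\item[(A1)] The $X_{ij}$ are real and i.i.d., their law does not depend on $n$, $\E X_{11}=0$ and $\E X_{11}^2=1$.
\item[(A2)] $n/N\to y\in(0,\infty)$.
\item[(A3)] The eigenvalues of $T_N$ lie in $[\tau,1/\tau]$ for a fixed $\tau>0$, and their empirical distribution converges weakly.
\end{itemize}
The main case is $T_N=\Id$, where $S_n$ is the sample covariance matrix of the columns. In general, the rows of $XT_N^{1/2}$ are $n$ observations with covariance $T_N$, and the eigenvectors of $S_n$ are their normalized principal component scores.

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $S_n$. Their empirical spectral distribution (ESD) $F^{S_n}$ converges to a nonrandom distribution $F$, which is the Mar\v{c}enko--Pastur law if $T_N=\Id$ \cite{MP,S95}. The law $F$ is carried by a bounded interval $[0,b]$, has mass $p_0=\max(0,1-1/y)$ at the origin, and has no other atom. Let $U_n$ be an orthogonal matrix of eigenvectors, let $x=x_n\in\R^n$ be a nonrandom unit vector, and write $U_n^\top x=(d_1,\dots,d_n)^\top$. The eigenvector empirical spectral distribution (VESD) and its Kolmogorov distance from $F$ are
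\[
H^{S_n}(t)=\sum_{i=1}^n d_i^2\,\one\{\lambda_i\le t\},\qquad \Delta_n=\sup_t|H^{S_n}(t)-F(t)|.
\]

For Gaussian data $U_n$ is Haar distributed, and the VESD is a standard device for asking how much of this survives for other data. In the case $T_N=\Id$, Silverstein \cite{S90} obtained a Brownian bridge limit for the partial sums of $d_i^2-1/n$ when the entries are symmetric with finite fourth moment and $x=n^{-1/2}(\pm1,\dots,\pm1)^\top$. Bai, Miao and Pan \cite{BMP} proved that the VESD and the ESD have the same limit, and found a central limit theorem for analytic test functions; see \cite{Yang} for extensions. The study of $\Delta_n$ was begun by Xia, Qin and Bai \cite{XQB}, with a view to testing for spikes without normality. For $y<1$ and eight finite moments, centering at the law with index $n/N$, they obtained the rate $N^{-1/4}$ in probability and $N^{-1/4+\eta}$ almost surely. Xi, Yang and Yin \cite{XYY} improved the latter to $N^{-1/2+\eta}$, again with eight moments.

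These results concern the typical size of $\Delta_n$. A convergence rate can also be measured by fixing $\eps$ and asking how fast $\PP(\Delta_n\ge\eps)$ tends to zero. This is the type I error of the test that rejects when $\Delta_n\ge\eps$. If $U_n$ is Haar distributed and independent of the eigenvalues, the $d_i^2$ are Dirichlet weights and the decay is exponential in $n$. Gamboa and Rouault \cite{GR} and Gamboa, Nagel and Rouault \cite{GNR} proved large deviation principles for the VESD of invariant ensembles, with a rate function built on the reversed relative entropy. Spiked versions are treated in \cite{NR}. These works rest on exact formulas for the ensembles.

Without such formulas, large deviations of random matrices usually depend on the tails of the entries. The largest eigenvalue has the Gaussian rate function for sharp sub-Gaussian entries \cite{GH}. For more general sub-Gaussian Wigner matrices this remains true near the edge \cite{AGH,CDG}. Stretched exponential tails already change the speed \cite{Aug,BC}, and without a fourth moment the largest eigenvalue of a sample covariance matrix is not even bounded \cite{BSY}. One might therefore expect that a few moments can only give polynomial decay of $\PP(\Delta_n\ge\eps)$.

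We show that two moments give exponential decay, with exactly the Haar exponent for small $\eps$, provided that $x$ is sufficiently spread out. To measure the spread, define for a vector $a$ and $0<\delta\le1$
\[
\|a\|_{(\delta)}=\max_{|I|\le\delta n}\Bigl(\sum_{i\in I}a_i^2\Bigr)^{1/2},\qquad \omega(\delta)=\limsup_{n\to\infty}\|x_n\|_{(\delta)}^2 .
\]
We say that $(x_n)$ has a \emph{sub-Gaussian profile} if, for some $K<\infty$,
\begin{equation}\label{G}
\omega(\delta)\le K\delta\log(e/\delta)\qquad\text{for all }0<\delta\le1 .
\end{equation}
By Jensen's inequality, this holds whenever $n^{-1}\sum_i\exp(cnx_{ni}^2)$ is bounded for some $c>0$. It thus covers all vectors with coordinates $O(n^{-1/2})$, and typical points of the unit sphere. Finally, for $0<\eps<1$, let
\begin{equation}\label{Gamma}
\begin{gathered}
\Gamma_y(\eps)=\frac12\min\bigl\{D(p,q):\ p_0\le p\le1,\ 0\le q\le1,\ |p-q|\ge\eps\bigr\},\\
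D(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}.
\end{gathered}
\end{equation}

\begin{theorem}\label{t1}
Assume \textup{(A1)--(A3)} and \eqref{G}. There is $\eps_0>0$, depending only on $K$, $y$ and the law of $X_{11}$, such that for every $0<\eps<\eps_0$,
\begin{equation}\label{main}
\lim_{n\to\infty}\frac1n\log\PP(\Delta_n\ge\eps)=-\Gamma_y(\eps).
\end{equation}
\end{theorem}

\begin{rem}
For a Haar matrix, $d_1^2+\dots+d_k^2$ has the beta law with parameters $k/2$ and $(n-k)/2$. When $k/n\to p$, its large deviation rate at $q$ is $D(p,q)/2$. So $\Gamma_y$ is the Haar exponent. It depends neither on the law of the entries nor on $T_N$, and $\Gamma_y(\eps)=\eps^2+O(\eps^4)$ for $y\le2$. The theorem includes the hard edge $y=1$ and the case $y>1$, which \cite[Remark 1.5]{XQB} sets aside. It concerns fixed $\eps$, and does not contain the polynomial rates of \cite{XQB,XYY}.
\end{rem}

\begin{rem}
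For symmetric entries and $x=n^{-1/2}(\pm1,\dots,\pm1)^\top$, the sign invariance used in \cite{S90} and the Hanson--Wright inequality \cite{RuV} give an exponential bound for $H^{S_n}-F^{S_n}$, but not the exponent. We are not aware of an earlier determination of the exponent for any non-Gaussian law of the entries.
\end{rem}

The agreement with the Haar case is not special to the Kolmogorov distance. For a probability density $h$ with respect to $F$, write $hF$ for the corresponding measure. Let $d$ be the metric for weak convergence defined in \eqref{metric}.

\begin{theorem}\label{t2}
Assume \textup{(A1)--(A3)} and \eqref{G}. There is $c_0>0$, depending only on $K$ and the law of $X_{11}$, with the following properties.

\textup{(a)} If $f$ is continuous on $[0,\infty)$ and $|f|\le c_0$, then
\[
\lim_{n\to\infty}\frac2n\log\E\exp\Bigl(\frac n2\int f\,dH^{S_n}\Bigr)=\sup_h\int(fh+\log h)\,dF,
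\]
where $h$ ranges over the probability densities with respect to $F$.

\textup{(b)} If $h$ is such a density and $|h-1|\le c_0$, then
\[
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\frac2n\log\PP\bigl(d(H^{S_n},hF)<\delta\bigr)=\int\log h\,dF,
\]
and the same holds with $\liminf$ in place of $\limsup$.
\end{theorem}

\begin{rem}
The limit in (a) is that of the rank one spherical integral \cite{GM}. The rate $-\int\log h\,dF$ in (b) is the reversed relative entropy of \cite{GR,GNR}. The lower bounds in both theorems require only $\max_i|x_{ni}|\to0$, and no smallness of $\eps$, $f$ or $h-1$; see Lemma \ref{lower}.
\end{rem}

Condition \eqref{G} cannot be weakened. We say that the entries have a \emph{polynomial tail} if, for some finite $\alpha>0$ and $t_0\ge1$,
\begin{equation}\label{tail}
\PP(t\le X_{11}\le2t)\ge t^{-\alpha}\qquad\text{for all }t\ge t_0 .
\end{equation}
Standardized Student and Pareto laws are examples, however many moments they have. Note also that $\omega(0+)=0$ means that the empirical distributions of the numbers $nx_{ni}^2$ are uniformly integrable.

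\begin{theorem}\label{t3}
Assume \textup{(A1)--(A3)}, and put $\ell(\eps)=\limsup_n n^{-1}\log\PP(\Delta_n\ge\eps)$.

\textup{(a)} If $\omega(0+)=0$, then $\ell(\eps)<0$ for every $\eps>0$.

\textup{(b)} If \eqref{tail} holds and $\omega(0+)>0$, then $\ell(\eps)=0$ for $0<\eps\le\omega(0+)/30$.

\textup{(c)} If \eqref{tail} holds, $\omega(0+)=0$, and \eqref{G} fails for every $K$, then $\ell(\eps)>-\Gamma_y(\eps)$ for every $0<\eps<1$.

Consequently, under \eqref{tail}, the convergence is exponentially fast for every $\eps$ if and only if $\omega(0+)=0$, and \eqref{main} holds for all small $\eps$ if and only if $(x_n)$ has a sub-Gaussian profile.
\end{theorem}

\begin{rem}
The restriction to small $\eps$ is also needed. Assume \eqref{tail}, and let $x$ be constant on $\lfloor\delta n\rfloor$ coordinates and zero elsewhere. Then \eqref{G} holds with $K=1/\delta$. However, \eqref{cheap} below shows that \eqref{main} fails at $\eps=1/30$ if $\delta$ is small.
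\end{rem}

The proofs replace $x$ by a uniformly distributed vector, for which the weights are Dirichlet whatever the matrix is. The main tool is a coupling. Let $O$ be the reflection in a vector $v$ with small coordinates. We show that $OX$ is close in spectral norm to a copy of $X$, outside an event of superexponentially small probability, unless a small fraction of the columns carries a substantial part of $X^\top v$. For heavy tails such columns cannot be neglected. We therefore condition on them and reflect only the component of $x$ orthogonal to them. The price is determined by the angle between $x$ and their span. An angle is a self-normalized quantity, and this is why two moments suffice, much as in Shao's large deviation theorem \cite{Shao}.

Several ingredients are borrowed. The coupling uses Le Cam's local asymptotic normality \cite{LY}. The exceptional columns are selected by an energy increment argument, as in \cite{FK}, after a regularization of the kind developed in \cite{LLV,ReV}. The angle is estimated by the method of mixtures \cite{dKL}.

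\begin{rem}
We use the following notation.
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm of a vector, the spectral norm of a matrix, or the supremum norm of a function. Also, $\|a\|_\infty=\max_i|a_i|$.
\item $a_I$ is a subvector and $X_{I,J}$ a submatrix. Distribution functions are identified with measures.
\item $H_u(X)$, or $H_u$, is the measure defined by $\int f\,dH_u=u^\top f(S(X))u$. Thus $H^{S_n}=H_x$.
\item $\PP_J$ and $\E_J$ denote conditioning on the columns $X_j$, $j\in J$.
\item $\cC$ is the space of continuous functions on the compact interval $[0,\infty]$.
\item $C$ is a constant that does not depend on $n$ and may change from line to line.
\end{itemize}
\end{rem}

Section \ref{s2} contains the coupling. Section \ref{s3} proves Theorem \ref{t1}, given a bound for the Laplace transform that is established in Section \ref{s4}. Theorems \ref{t2} and \ref{t3} are proved in Sections \ref{s5} and \ref{s6}. Appendix \ref{sA} proves some auxiliary lemmas, and Appendix \ref{sB} states the known results that we use.

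\section{Main tools}\label{s2}

\subsection{A metric defined by the Stieltjes transform}
For probability measures on $[0,\infty]$, let
\begin{equation}\label{metric}
d(\mu,\mu')=\sup_{|z-2i|\le1}\Bigl|\int\frac{z}{t-z^2}\,d(\mu-\mu')(t)\Bigr|.
\end{equation}
This is a continuous metric on the compact space of such measures, so it induces the weak topology. In particular, $\mu\mapsto\int f\,d\mu$ is uniformly continuous for $d$ whenever $f\in\cC$. Put
\[
Y=N^{-1/2}XT_N^{1/2},\qquad W(X)=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}.
\]
The upper left block of $(W(X)-z)^{-1}$ is $z(S(X)-z^2)^{-1}$. Hence the resolvent identity gives, for every unit vector $u$ and all matrices $X,X'$,
\begin{equation}\label{lip}
d\bigl(H_u(X),H_u(X')\bigr)\le Cn^{-1/2}\|X-X'\| .
\end{equation}
No bound on $\|X\|$ is needed here.

\subsection{A reflection coupling}
For large $L$, let $\psi_L(t)=(t-m_L)\one\{|t|\le L\}/s_L$, where $m_L$ and $s_L>0$ are chosen so that $\psi_L(X_{11})$ has mean $0$ and variance $1$. Then
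\begin{equation}\label{psi}
\E\bigl(\psi_L(X_{11})-X_{11}\bigr)^2\to0\qquad\text{as }L\to\infty .
\end{equation}
We first treat a single column.

\begin{lem}\label{column}
For every $\gamma>0$ there is $\eta>0$, independent of $n$, with the following property. If $v\in\R^n$ is a unit vector with $\|v\|_\infty\le\eta$, then there exist an exchangeable pair $(\xi,\xi')$, with $\xi$ distributed as $X_1$, and random vectors $\zeta,\zeta'$ such that
\begin{itemize}
\item[(a)] $\PP(|v^\top(\xi+\xi')|>\gamma)\le\gamma$;
\item[(b)] $\xi'-\xi-(\zeta-\zeta')$ is a multiple of $v$;
\item[(c)] $\E e^{a^\top\zeta}=\E e^{a^\top\zeta'}\le e^{\gamma^2\|a\|^2}$ for all $a\in\R^n$.
\end{itemize}
\end{lem}

\begin{proof}
We choose $L$ and $R$ large, and then $\eta$ small. Write $\psi=\psi_L$, let $\nu$ be the law of $X_{11}$, and let $\theta$ be uniform on $[-R,R]$. For small $\eta$, the measure $(1+\theta v_i\psi)\nu$ is a probability measure. It agrees with $\nu$ outside $[-L,L]$ and is within $R\eta$ of $\nu$ in total variation. Given $\theta$, let $(\xi_i,\tilde\xi_i)$, $i\le n$, be independent maximal couplings of $\nu$ and $(1+\theta v_i\psi)\nu$. Then
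\[
|\tilde\xi_i-\xi_i|\le2L,\qquad \PP(\tilde\xi_i\ne\xi_i\mid\theta)\le R\eta .
\]
Put
\[
\zeta=\tilde\xi-\xi-\theta\,\E[X_{11}\psi(X_{11})]\,v .
\]
Given $\theta$, the $\zeta_i$ are independent, centered and bounded by $4L$, and have variance at most $4L^2R\eta$. The inequality $\E(e^{t\zeta_i}\mid\theta)\le e^{\gamma^2t^2}$ is trivial for $|t|\ge4L/\gamma^2$. For the other $t$ it follows from Taylor's formula if $\eta$ is small. This proves (c) for $\zeta$.

Next let $s=\sum_iv_i\psi(\tilde\xi_i)$ and $g_0=s-\theta$. We have
\[
g_0-v^\top\xi=\Bigl[\sum_iv_i\bigl(\psi(\tilde\xi_i)-\psi(\xi_i)\bigr)-\theta\Bigr]+\sum_iv_i\bigl(\psi(\xi_i)-\xi_i\bigr).
\]
Both terms are centered given $\theta$, so
\begin{equation}\label{g0}
\E(g_0-v^\top\xi)^2\le8\|\psi\|^2R\eta+2\E\bigl(\psi(X_{11})-X_{11}\bigr)^2 .
\end{equation}

We claim that $g_0$ is nearly standard normal and independent of $\tilde\xi$. With respect to $\nu^{\otimes n}\otimes dg$, the pair $(\tilde\xi,g_0)$ has the density
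\begin{equation}\label{dens}
\frac1{2R}\one\{|s-g|\le R\}\prod_i\bigl(1+\theta v_i\psi(\tilde\xi_i)\bigr),\qquad\theta=s-g .
\end{equation}
Let $\eta\to0$ with $L$ and $R$ fixed. Under $\nu^{\otimes n}$, the variable $s$ is asymptotically standard normal, its exponential moments are bounded, and $\sum_iv_i^2\psi(\tilde\xi_i)^2\to1$ in probability. The product in \eqref{dens} is at most $e^{\theta s}$. Expanding its logarithm, we see that it differs from
\[
e^{\theta s-\theta^2/2}=e^{(s^2-g^2)/2}
\]
by $o(1)$ in $L^1(\nu^{\otimes n})$, uniformly in $|\theta|\le R$. After this replacement, replace also $\one\{|s-g|\le R\}$ by $\one\{|s|\le R\}$. The second replacement has $L^1$ error $\int\varphi(s)\,d\nu^{\otimes n}$, where
\[
\varphi(s)=\frac{e^{s^2/2}}{2R}\int\bigl|\one\{|s-g|\le R\}-\one\{|s|\le R\}\bigr|e^{-g^2/2}\,dg .
\]
The function $\varphi$ is continuous except at $\pm R$ and is $O(e^{R|s|})$. So the error converges to the standard normal expectation of $\varphi$, which is at most
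\[
\frac1{2R}\int2|g|\,\frac{e^{-g^2/2}}{\sqrt{2\pi}}\,dg\le\frac1R .
\]
After the two replacements, \eqref{dens} has become a function of $\tilde\xi$ times the standard normal density. Comparing first marginals, we conclude that for small $\eta$ the law of $(\tilde\xi,g_0)$ is within $2/R$, in total variation, of the product of the law of $\tilde\xi$ and $N(0,1)$. On an enlarged probability space there is thus a standard normal $g$, independent of $\tilde\xi$, with $\PP(g\ne g_0)\le2/R$. By \eqref{psi} and \eqref{g0} we can arrange that
\begin{equation}\label{gclose}
\PP(|v^\top\xi-g|>\gamma/2)\le\gamma/2 .
\end{equation}

Let $\mathsf K(\tilde\xi,g;\cdot)$ be the conditional law of $(\xi,\zeta)$ given $(\tilde\xi,g)$. Draw $(\xi',\zeta')$ from $\mathsf K(\tilde\xi,-g;\cdot)$, conditionally independently of $(\xi,\zeta)$. Since $(\tilde\xi,-g)$ has the law of $(\tilde\xi,g)$, the joint law is invariant under the exchange of $(\xi,\zeta,g)$ and $(\xi',\zeta',-g)$. This gives exchangeability and (c). Applying \eqref{gclose} to both triples gives (a). Finally, $\tilde\xi-\xi-\zeta$ and $\tilde\xi-\xi'-\zeta'$ are both multiples of $v$, which gives (b).
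\end{proof}

\begin{lem}\label{exchange}
Let $\eta_n\to0$. There is a sequence $\kappa_n\to0$ such that the following holds for large $n$. Let $J\subset\{1,\dots,N\}$, fix the columns $X_j$, $j\in J$, and let $u,u'$ be nonrandom unit vectors with
\begin{equation}\label{geom}
\|u-u'\|\ge\tfrac12,\qquad\|u-u'\|_\infty\le\eta_n,\qquad X_j^\top(u-u')=0\quad(j\in J).
\end{equation}
Then, under $\PP_J$, the matrix $X$ can be coupled with a matrix $X'$ of the same law so that, with probability at least $1-e^{-n/\kappa_n}$,
\[
d\bigl(H_u(X),H_{u'}(X')\bigr)\le C\bigl(\kappa_n+n^{-1/2}\|X^\top(u-u')\|_{(\kappa_n)}\bigr).
\]
\end{lem}

\begin{proof}
It is enough to prove the statement with an arbitrary fixed $\kappa\in(0,1)$ in place of $\kappa_n$, for all $n\ge n(\kappa)$ and with $C$ independent of $\kappa$. We may then let $\kappa_n$ decrease slowly.

Let $v=(u-u')/\|u-u'\|$ and $O=\Id-2vv^\top$. Then $Ou=u'$, so $H_u(X)=H_{u'}(OX)$. Moreover, $OX_j=X_j$ for $j\in J$. For $j\notin J$, take independent copies $(X_j,\xi_j',\zeta_j,\zeta'_j)$ of the variables in Lemma \ref{column}, with $\gamma$ to be chosen in terms of $\kappa$. Let
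\[
B=\{j\notin J:\ |v^\top(X_j+\xi_j')|>\gamma\}.
\]
Set $X_j'=X_j$ for $j\in B\cup J$, and $X_j'=\xi_j'$ otherwise. The event $\{j\in B\}$ is symmetric in the exchangeable pair $(X_j,\xi'_j)$. Therefore $X'$ has the law of $X$.

The $j$th column of $X'-OX$ vanishes for $j\in J$ and equals $2vv^\top X_j$ for $j\in B$. For the other $j$ it equals
\[
(\Id-vv^\top)(\zeta_j-\zeta_j')+vv^\top(X_j+\xi_j').
\]
Let $Z$ and $Z'$ be the matrices with columns $\zeta_j$ and $\zeta_j'$. Then
\[
\|X'-OX\|\le\|Z\|+\|Z'\|+\gamma\sqrt N+2\|(X^\top v)_B\| .
\]
By Lemma \ref{column}(a), $\PP(|B|>\kappa n)\le2^N\gamma^{\kappa n}$. By Lemma \ref{column}(c), $\PP(a^\top Za'>r)\le e^{-r^2/(4\gamma^2)}$ for unit vectors $a,a'$. Using $1/4$-nets of the two spheres, we get
\[
\PP(\|Z\|>2\kappa\sqrt n)\le9^{n+N}e^{-\kappa^2n/(4\gamma^2)},
\]
and the same bound holds for $Z'$. If $\gamma\le\kappa$ is small enough, the three probabilities add up to at most $e^{-n/\kappa}$. The lemma now follows from \eqref{lip}.
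\end{proof}

\section{Proof of Theorem \ref{t1}}\label{s3}

We start with a lower bound. It allows conditioning on one column, which will be needed in Section \ref{s6}.

\begin{lem}\label{lower}
Let $J=\emptyset$ or $J=\{1\}$. In the second case, fix a value of $X_1$ for each $n$. Write $x=\xa+\xb$, where $\xa$ is the orthogonal projection of $x$ on $V=\operatorname{span}\{X_j:j\in J\}$. Suppose that $\|\xb\|^2\ge1/2$ and $\|\xb\|_\infty\to0$. Let $h$ be a probability density with respect to $F$, and let $\mathcal A_n$ be the set of all measures
\[
H_{\xa}(X)+\|\xb\|^2\,hF
\]
obtained as the columns outside $J$ range over $\R^n$. Then, for every $\delta>0$,
\[
\liminf_{n\to\infty}\frac2n\log\PP_J\bigl(d(H^{S_n},\mathcal A_n)<\delta\bigr)\ge\int\log h\,dF .
\]
For $J=\emptyset$ we have $\mathcal A_n=\{hF\}$.
\end{lem}

\begin{proof}
We may assume that $h\in\cC$ and $\inf h>0$. Indeed, replacing $h$ by $(1-\beta)h+\beta$ does not decrease $\int\log h\,dF$, by concavity. The new density can be approximated in $L^1(F)$ by continuous densities bounded below by $\beta/2$.

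Under $\PP_J$, let $g$ be a standard Gaussian vector in $V^\perp$, independent of $X$, and put
\[
w=\|\xb\|\,g/\|g\|,\qquad u=\xa+w .
\]
Define a second law $\mathrm Q$ of $(X,g)$ as follows. The law of $X$ is unchanged, and $g$ is the projection on $V^\perp$ of $h(S_n)^{1/2}g'$, where $g'$ is an independent standard Gaussian vector in $\R^n$. Given $X$, the covariance $\Sigma$ of $g$ is then the compression of $h(S_n)$ to $V^\perp$.

Fixing one column does not affect the convergence $F^{S_n}\to F$, and $\dim V\le1$. Computing conditional means and variances therefore shows that, in $\mathrm Q$-probability and for every $f\in\cC$,
\[
\frac{g^\top f(S_n)g}{n}\to\int fh\,dF,\qquad\frac{\xa^\top f(S_n)g}{\sqrt n}\to0,\qquad\frac{\xb^\top g}{\sqrt n}\to0 .
\]
Consequently $\|g\|^2/n\to1$ and $d(H_u,\mathcal A_n)\to0$. With probability tending to one we also have $\|u-x\|\ge1/2$ and $\|w\|_\infty\le n^{-1/4}$. So $u$ and $u'=x$ satisfy \eqref{geom} with $\eta_n=\|\xb\|_\infty+n^{-1/4}$. Let $\kappa_n$ be the corresponding sequence in Lemma \ref{exchange}. By interlacing,
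\[
\frac2n\log\frac{d\mathrm Q}{d\PP_J}=\frac1n\bigl(\|g\|^2-g^\top\Sigma^{-1}g-\log\det\Sigma\bigr)\to-\int\log h\,dF
\]
in $\mathrm Q$-probability.

We claim that also $n^{-1/2}\|X^\top(u-x)\|_{(\kappa_n)}\to0$ in $\mathrm Q$-probability. For every vector $a$ and every $M>0$,
\[
\|a\|_{(\kappa_n)}^2\le\kappa_nnM+\sum_ja_j^2\,\one\{a_j^2>M\}.
\]
Since $u-x=w-\xb$, it suffices to check that the variables $(X_j^\top\xb)^2$ and $(X_j^\top g)^2/n$, $j\notin J$, are uniformly integrable. For the first family, write $X_{ij}=\psi_L(X_{ij})+(X_{ij}-\psi_L(X_{ij}))$. This splits $X_j^\top\xb$ into a term bounded in $L^4$ and a term that is small in $L^2$ by \eqref{psi}. For the second family, $(X_j^\top g)^2/n$ is stochastically dominated by $\|h\|\,\|X_j\|^2/n$ times an independent $\chi^2_1$ variable. The averages $\|X_j\|^2/n$ are uniformly integrable, so the claim follows.

Fix $\delta'>0$. Let $\mathcal E$ be the event that $u$ and $x$ satisfy \eqref{geom}, that $d(H_u,\mathcal A_n)<\delta'$, and that $\|X^\top(u-x)\|_{(\kappa_n)}\le\delta'\sqrt n$. We have shown that $\mathrm Q(\mathcal E)\to1$. The limit of the likelihood ratio then gives
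\[
\PP_J(\mathcal E)\ge\exp\Bigl(\frac n2\int\log h\,dF-o(n)\Bigr).
\]
Under $\PP_J$ the vector $u$ is independent of $X$. We may thus apply Lemma \ref{exchange} for each value of $u$ and integrate. If $\delta'$ is small compared with $\delta$, this yields
\[
\PP_J(\mathcal E)\le\PP_J\bigl(d(H_x,\mathcal A_n)<\delta\bigr)+e^{-n/\kappa_n}
\]
for large $n$, and the lemma is proved.
\end{proof}

The matching upper bound is proved in the next section.

\begin{lem}\label{upper}
Assume \eqref{G}. There is $c_*\in(0,1/2]$, depending only on $K$ and the law of $X_{11}$, such that
\[
\limsup_{n\to\infty}\frac2n\log\E\exp\Bigl(\frac n2\int f\,dH^{S_n}\Bigr)\le-\int\log(1-f)\,dF
\]
for every Borel function $f$ on $[0,\infty)$ that is continuous $F$-almost everywhere and satisfies $\|f\|\le c_*$.
\end{lem}

We turn to the theorem, and first describe a minimizer in \eqref{Gamma}. Since
\begin{equation}\label{dD}
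\partial_qD(p,q)=\frac{q-p}{q(1-q)},
\end{equation}
the minimum is attained with $|p-q|=\eps$. A pair with $q=p+\eps$ can be replaced, without increasing $D$, by $(1-p,1-q)$ if $p\le1/2$, and by $(p,p-\eps)$ if $p\ge1/2$. Hence there is a minimizer with $q=p-\eps$. It has $q>0$ because $D(p,0)=\infty$. It has $p<1$ because the derivative of $p\mapsto D(p,p-\eps)$ is $+\infty$ at $1$. For this minimizer, choose $t\in[0,b]$ with $F(t)=p$. For $0<r<1$, put
\begin{equation}\label{hr}
h_r=\frac rp\,\one_{[0,t]}+\frac{1-r}{1-p}\,\one_{(t,\infty)},\qquad\text{so that}\quad\int\log h_r\,dF=-D(p,r).
\end{equation}
We also note that $\Gamma_y$ is left continuous, by compactness and lower semicontinuity of $D$. Pinsker's inequality gives $\Gamma_y(\eps)\ge\eps^2$, and a fixed $p\in(p_0,1)$ gives $\Gamma_y(\eps)=O(\eps^2)$ as $\eps\to0$.

\emph{The lower bound.} Condition \eqref{G} implies $\|x\|_\infty\to0$. The set $\{\mu:\mu([0,t])<q\}$ is open, and it contains $h_rF$ if $r<q$. When $H^{S_n}$ lies in this set, $\Delta_n\ge\eps$. Apply Lemma \ref{lower} with $J=\emptyset$ and let $r\uparrow q$. We obtain
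\[
\liminf_{n\to\infty} \frac1n\log\PP(\Delta_n\ge\eps)\ge-\Gamma_y(\eps).
\]

\emph{The upper bound.} Now let $t>0$ be arbitrary, and put $p=F(t)$ and $q=p+\eps$. We estimate $\PP(H^{S_n}(t)\ge q)$, and may assume that $q\le1$. For $0<\theta\le c_*$, the function $f=\theta(\one_{[0,t]}-q)$ satisfies $\int f\,dH^{S_n}\ge0$ on this event. Lemma \ref{upper} and Markov's inequality give
\[
\limsup_{n\to\infty}\frac2n\log\PP(H^{S_n}(t)\ge q)\le-e(\theta),
\]
where
\[
e(\theta)=p\log(1-\theta(1-q))+(1-p)\log(1+\theta q).
\]
If $\eps\le c_*q(1-q)$, take $\theta=\eps/(q(1-q))$. Then $e(\theta)=D(p,q)$. Otherwise,
\[
\int(\one_{[0,t]}-q)^2\,dF=q(1-q)+\eps(2q-1)\le2\eps/c_* ,
\]
and the inequality $\log(1-f)\ge-f-f^2$ gives $e(c_*/4)\ge c_*\eps/8$. The event $H^{S_n}(t)\le p-\eps$ is treated in the same way, with $\one_{(t,\infty)}$ in place of $\one_{[0,t]}$. Choose $\eps_0$ so that $2\Gamma_y(\eps)\le c_*\eps/8$ for $\eps\le\eps_0$. Then
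\begin{equation}\label{point}
\limsup_{n\to\infty}\frac1n\log\PP\bigl(|H^{S_n}(t)-F(t)|\ge\eps\bigr)\le-\Gamma_y(\eps)\qquad(t>0,\ 0<\eps\le\eps_0).
\end{equation}

Given $\delta\in(0,\eps)$, choose $0<t_1<\dots<t_k$ with $F(t_1)-F(0)\le\delta$, $F(t_{i+1})-F(t_i)\le\delta$ and $F(t_k)=1$. If $y\le1$, then $F(0)=0$, and monotonicity gives
\begin{equation}\label{grid}
\Delta_n\le\delta+\max_{i\le k}|H^{S_n}(t_i)-F(t_i)| .
\end{equation}
If $y>1$, Lemma \ref{smin} shows that for small $t_1$ the matrix $S_n$ has no eigenvalue in $(0,t_1]$, outside an event of probability $e^{-cn}$. Here $c>0$ depends only on $y$ and the law of $X_{11}$. Outside that event \eqref{grid} holds again, and we decrease $\eps_0$ so that $\Gamma_y(\eps_0)\le c$. In both cases, \eqref{point} gives
\[
\limsup_{n\to\infty}\frac1n\log\PP(\Delta_n\ge\eps)\le-\Gamma_y(\eps-\delta).
\]
Letting $\delta\downarrow0$ finishes the proof of Theorem \ref{t1}.

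\section{The bound for the Laplace transform}\label{s4}

This section proves Lemma \ref{upper}. Fix $0<\delta<1/8$, and let $\kappa_n$ be given by Lemma \ref{exchange} for $\eta_n=2n^{-1/4}$. Let $\mathcal T$ be the family of pairs $(I,J)$, where $I$ is a set of rows, $J$ is a set of columns, and $|I|,|J|\le2\delta n$. We write $o_\delta(1)$ for a nonrandom quantity that tends to zero, uniformly over $\mathcal T$, as $n\to\infty$ and then $\delta\to0$. For example, $|\mathcal T|=e^{o_\delta(1)n}$.

To a pair $(I,J)$ we attach the space
\[
V=\operatorname{span}\bigl(\{e_i:i\in I\}\cup\{X_j:j\in J\}\bigr),
\]
where the $e_i$ are the coordinate vectors. We decompose $x=\xa+\xb$ with $\xa\in V$ and $\xb\in V^\perp$. These objects depend on $X$ only through the columns in $J$, and $\dim V^\perp\ge(1-4\delta)n$.

\begin{lem}\label{select}
There is a constant $C_\delta$ such that, for large $n$ and with probability at least $1-e^{-n}$, some $(I,J)\in\mathcal T$ satisfies
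\begin{equation}\label{U}
\|\xb\|_\infty\le n^{-1/4},\qquad\|X^\top\xb\|_{(\kappa_n)}\le\delta\sqrt n,\qquad\|X^\top a\|\le C_\delta\sqrt n\,\|a\|\quad(a\in V^\perp).
\end{equation}
\end{lem}

\begin{proof}
Start from the pair $(I_0,J_0)$ of Lemma \ref{regular}. If $a\in V^\perp$, then $a$ vanishes on $I_0$ and $X^\top a$ vanishes on $J_0$. So the third condition holds, and it continues to hold when $V$ is enlarged. An enlargement replaces $\xb$ by a vector $\xb'$ such that
\[
\xb-\xb'\in V^\perp,\qquad\|\xb\|^2-\|\xb'\|^2=\|\xb-\xb'\|^2 .
\]

If the first condition fails at coordinate $i$, add $i$ to $I$. The $i$th coordinate of $\xb'$ is zero, so $\|\xb\|^2$ drops by at least $n^{-1/2}$. If the second condition fails, choose $B$ with $|B|\le\kappa_nn$ and $\|(X^\top\xb)_B\|>\delta\sqrt n$, and add $B$ to $J$. Now $(X^\top\xb')_B=0$, so
\[
\delta\sqrt n<\|X^\top(\xb-\xb')\|\le C_\delta\sqrt n\,\|\xb-\xb'\| ,
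\]
and $\|\xb\|^2$ drops by at least $\delta^2/C_\delta^2$. The procedure therefore stops after adding at most $\sqrt n$ rows and $C_\delta^2\delta^{-2}\kappa_nn$ columns. Both numbers are $o(n)$.
\end{proof}

The next lemma is the only place in this section where \eqref{G} is used. It is essential that its constant does not depend on $\delta$.

\begin{lem}\label{angle}
There is $c_1\in(0,1]$, depending only on $K$ and the law of $X_{11}$, such that for every $(I,J)\in\mathcal T$,
\[
\E\exp\bigl(c_1n\|\xa\|^2\bigr)\le e^{o_\delta(1)n}.
\]
\end{lem}

\begin{proof}
We may assume that $J\ne\emptyset$, since otherwise $\|\xa\|^2=\|x_I\|^2=o_\delta(1)$. Let $\lambda=1/(16K)$ and take $x'$ from Lemma \ref{profile}. Put
\[
z=x'_{I^c},\qquad A=n^{-1/2}X_{I^c,J},\qquad Q=z^\top A(2\Id+A^\top A)^{-1}A^\top z .
\]
For fixed $\theta\in\R^J$, the coordinates of $A\theta$ are independent and centered, with variance $\|\theta\|^2/n$. Apply Lemma \ref{self} to each of them, with $u=\sqrt{2\lambda n}\,z_i$. Since $\sum_ie^{\lambda nz_i^2}\le2n$, we get
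\[
\E\exp\Bigl(\sqrt{2\lambda n}\,z^\top A\theta-\tfrac12\|A\theta\|^2-\tfrac12\|\theta\|^2\Bigr)\le1 .
\]
Integration over a standard Gaussian $\theta$ gives
\[
\E\bigl[\det(2\Id+A^\top A)^{-1/2}e^{\lambda nQ}\bigr]\le1 .
\]
By Hadamard's inequality and independence of the columns, $\E\det(2\Id+A^\top A)\le3^{|J|}$. The Cauchy--Schwarz inequality therefore yields
\begin{equation}\label{Q}
\E e^{\lambda nQ/2}\le\bigl(\E\det(2\Id+A^\top A)^{1/2}\bigr)^{1/2}\le3^{|J|/4}.
\end{equation}

The matrix $A$ has at least $3n/4$ rows and at most $n/4$ columns. By Lemma \ref{smin}, there is $c_2\in(0,1]$, depending only on the law of $X_{11}$, such that $A^\top A\ge c_2\Id$ outside an event of probability $e^{-c_2n}$. When this inequality holds, the projection of $z$ on the range of $A$ has squared norm at most $(3/c_2)Q$. Since $V$ is the orthogonal sum of $\R^I$ and this range,
\[
\|\xa\|^2\le\|x_I\|^2+2\|x-x'\|^2+\frac6{c_2}Q\le o_\delta(1)+\frac6{c_2}Q .
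\]
Take $c_1=c_2\min(1,\lambda/12)$. The exceptional event contributes at most $1$ to the expectation in the lemma, and the rest is bounded by \eqref{Q}.
\end{proof}

For a fixed pair $(I,J)$, let $w$ be uniformly distributed on the sphere of radius $\|\xb\|$ in $V^\perp$. Given the columns in $J$, we take $w$ independent of the other columns. Expectation over $w$ is written $\E_w$.

\begin{lem}\label{sphere}
If $M$ is a symmetric matrix with $\|M\|\le c\le1/2$, then
\[
\E_w\exp\Bigl(\frac n2(\xa+w)^\top M(\xa+w)\Bigr)\le e^{o_\delta(1)n}\det(\Id-M)^{-1/2}\exp\bigl(2cn\|\xa\|^2\bigr).
\]
\end{lem}

\begin{proof}
Write $w=\|\xb\|\sigma$, where $\sigma=g/\|g\|$ and $g$ is standard Gaussian in $V^\perp$. Let $M'$ be the compression of $M$ to $V^\perp$, and let $a$ be the projection of $\|\xb\|M\xa$ on $V^\perp$. Then $\|a\|\le c\|\xa\|$ and
\[
\frac n2(\xa+w)^\top M(\xa+w)\le cn\|\xa\|^2+n\,a^\top\sigma+\frac n2\sigma^\top M'\sigma .
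\]
The length $\|g\|$ is independent of $\sigma$, and $\bigl|\|g\|^2/n-1\bigr|\le5\delta$ with probability tending to one. At the cost of a factor $e^{o_\delta(1)n}$, we may thus replace $\sqrt n\,\sigma$ by $g$. Finally,
\[
\E\exp\Bigl(\sqrt n\,a^\top g+\frac12g^\top M'g\Bigr)=\det(\Id-M')^{-1/2}\exp\Bigl(\frac n2a^\top(\Id-M')^{-1}a\Bigr).
\]
The last exponent is at most $c^2n\|\xa\|^2$, and interlacing gives $\det(\Id-M')\ge(2/3)^{4\delta n}\det(\Id-M)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{upper}]
Take $c_*=c_1/2$. We may assume that $f\in\cC$. Indeed, the functions
\[
f_k(t)=\sup_{s\ge0}\bigl(f(s)-k|\arctan t-\arctan s|\bigr)
\]
belong to $\cC$, satisfy $f\le f_k\le c_*$, and converge to $f$ at its continuity points. Put
\[
\Lambda=-\int\log(1-f)\,dF,\qquad G(u)=\exp\Bigl(\frac n2u^\top f(S_n)u\Bigr).
\]
Then $\Lambda\ge-c_*$, and $G(u)\le e^{c_*n/2}$ for unit vectors $u$.

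Fix $(I,J)\in\mathcal T$. Let $\mathcal U$ be the event that \eqref{U} holds and $\|\xa\|^2\le1/2$. We claim that, for large $n$ and each $X\in\mathcal U$, the following inequalities hold with probability at least $1/2$ over $w$:
\begin{equation}\label{goodw}
\|\xb-w\|\ge\tfrac12,\qquad\|\xb-w\|_\infty\le2n^{-1/4},\qquad\|X^\top(\xb-w)\|_{(\kappa_n)}\le2\delta\sqrt n .
\end{equation}
The first two hold with probability tending to one, by concentration of linear functionals on the sphere. For the third, \eqref{U} shows that the projection of each $X_j$ on $V^\perp$ has norm at most $C_\delta\sqrt n$. Hence $\E_w(X_j^\top w)^4\le12C_\delta^4$, and
\[
\E_w\|X^\top w\|_{(\kappa_n)}^4\le\kappa_nn\sum_j\E_w(X_j^\top w)^4=o(n^2).
\]
This proves the claim.

It follows that $\E_J[G(x);\mathcal U]$ is at most twice the expectation of $G(x)$ on the event \eqref{goodw}. Fix a vector $w$ satisfying the first two inequalities of \eqref{goodw}. Then $u=x$ and $u'=\xa+w$ satisfy \eqref{geom}. We apply Lemma \ref{exchange}, use the uniform continuity of $\mu\mapsto\int f\,d\mu$, and integrate over $w$. The result is
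\[
\E_J[G(x);\mathcal U]\le e^{o_\delta(1)n}\,\E_J\E_wG(\xa+w)+2e^{n-n/\kappa_n}.
\]
Now use Lemma \ref{sphere} with $M=f(S_n)$ and take expectations. By Lemma \ref{esd},
\[
\det(\Id-f(S_n))^{-1/2}\le e^{n(\Lambda+\delta)/2}
\]
outside an event of superexponentially small probability. On that event the integrand is at most $e^{Cn}$, so its contribution is negligible. Lemma \ref{angle} then gives
\[
\E[G(x);\mathcal U]\le e^{n\Lambda/2+o_\delta(1)n}\,\E e^{c_1n\|\xa\|^2}\le e^{n\Lambda/2+o_\delta(1)n}.
\]
The same lemma and Markov's inequality give
\[
\E\bigl[G(x);\|\xa\|^2>1/2\bigr]\le e^{(c_*-c_1)n/2+o_\delta(1)n}\le e^{n\Lambda/2+o_\delta(1)n}.
\]
Sum these two bounds over $\mathcal T$. By Lemma \ref{select}, the remaining event contributes at most $e^{c_*n/2-n}\le e^{n\Lambda/2}$. Thus $\E G(x)\le e^{n\Lambda/2+o_\delta(1)n}$, and we let $\delta\to0$.
\end{proof}

\section{Proof of Theorem \ref{t2}}\label{s5}

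Take $c_0=c_*/2$. The lower bounds in (a) and (b) follow from Lemma \ref{lower} with $J=\emptyset$.

For the upper bound in (a), choose $c\in[-c_0,c_0]$ such that $h=(1-f+c)^{-1}$ satisfies $\int h\,dF=1$. This is possible by the intermediate value theorem. Since $(f-c)h=h-1$, we have $c=\int fh\,dF$. Lemma \ref{upper}, applied to $f-c$, bounds the upper limit in (a) by
\[
c+\int\log h\,dF=\int(fh+\log h)\,dF .
\]

For the upper bound in (b), let $f\in\cC$ with $\|f\|\le c_*$. By Lemma \ref{upper} and Markov's inequality, the left side in (b) is at most
\[
-\int fh\,dF-\int\log(1-f)\,dF .
\]
Since $|1-1/h|\le2c_0=c_*$, we may let $f$ tend to $1-1/h$ in $L^1(F)$. The bound then tends to $\int\log h\,dF$, which proves Theorem \ref{t2}.

\section{Proof of Theorem \ref{t3}}\label{s6}

For (a), delete the coordinates of $x$ that exceed $L/\sqrt n$ in absolute value, and normalize the result to a unit vector $u$. At most $n/L^2$ coordinates are deleted. Since $\omega(0+)=0$, we can fix $L$ so that $\|x-u\|\le\eps/4$ for large $n$. Then
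\[
\sup_t|H_x(t)-H_u(t)|\le2\|x-u\|\le\eps/2 .
\]
The coordinates of $u$ are $O(n^{-1/2})$, so Theorem \ref{t1} applies to $u$ and proves (a).

From now on assume \eqref{tail}. We shall align one column with the largest coordinates of $x$. Fix $\delta\in(0,1)$ and $L\ge2t_0$. Along a subsequence of $n$, there are sets $I$ with $|I|\le\delta n$ such that the coordinates $x_i$, $i\in I$, have a common sign and
\[
nx_i^2\ge\tfrac14\quad(i\in I),\qquad\|x_I\|^2\to m\in[\omega(\delta)/4,\ \omega(\delta)].
\]
To obtain them, start from sets that realize $\omega(\delta)$ and keep the sign class of larger mass. Then discard the coordinates with $nx_i^2<1/4$, whose mass is at most $\delta/4\le\omega(\delta)/4$. We work along this subsequence.

Put $t_i=L\sqrt n\,|x_i|/\|x_I\|$, so that $t_i\ge t_0$ and $\sum_{i\in I}t_i^2=L^2n$. Let $\mathcal E_n$ be the event that $t_i\le X_{i1}\le2t_i$ for all $i\in I$ and
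\[
\Bigl|\sum_{i\notin I}x_iX_{i1}\Bigr|\le n^{1/4},\qquad\sum_{i\notin I}X_{i1}^2\le2n,\qquad\max_{i\notin I}|X_{i1}|\le\beta_n\sqrt n .
\]
If $\beta_n\to0$ slowly enough, the three displayed conditions hold with probability tending to one. By \eqref{tail} and the arithmetic--geometric mean inequality,
\begin{equation}\label{cost}
\PP(\mathcal E_n)\ge\frac12\Bigl(\frac{L^2n}{|I|}\Bigr)^{-\alpha|I|/2}\ge\frac12\exp\Bigl(-\frac\alpha2\,\delta n\log\frac{L^2}\delta\Bigr).
\end{equation}
On $\mathcal E_n$ we have $L^2n\le\|X_1\|^2\le5L^2n$ and
\[
L\sqrt n\,\|x_I\|-n^{1/4}\le|x^\top X_1|\le\|x_I\|\,\|X_1\|+n^{1/4}.
\]
Let $a=X_1/\|X_1\|$ and $\xa=(a^\top x)a$. For large $n$ it follows that
\begin{equation}\label{overlap}
m/6\le\|\xa\|^2\le2m .
\end{equation}
Moreover, $S_n\ge\tau X_1X_1^\top/N$, so $a^\top(S_n+\Id)^{-1}a\le N/(\tau L^2n)$. Therefore, whatever the other columns are,
\begin{equation}\label{far}
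H_a([0,b+1])\le C/L^2,
\end{equation}
with $C$ independent of $L$ and $\delta$.

For (b), suppose that $\omega(\delta)\ge\omega_0>0$. Let $\Pi$ be the spectral projection of $S_n$ for $(b+1,\infty)$. On $\mathcal E_n$, \eqref{overlap} and \eqref{far} give
\[
\sqrt{\omega_0/24}\le|a^\top x|\le\|\Pi x\|+\|(\Id-\Pi)a\|\le\|\Pi x\|+\sqrt C/L .
\]
Choose $L$ large, in terms of $\omega_0$ but not of $\delta$. Then $\Delta_n\ge\|\Pi x\|^2\ge\omega_0/30$ on $\mathcal E_n$. By \eqref{cost},
\begin{equation}\label{cheap}
\ell(\omega_0/30)\ge-\frac\alpha2\,\delta\log\frac{L^2}\delta\qquad\text{whenever }\omega(\delta)\ge\omega_0 .
\end{equation}
Taking $\omega_0=\omega(0+)$ and letting $\delta\to0$ proves (b).

For (c), fix $\eps\in(0,1)$, and let $p$, $q=p-\eps$, $t$ and $h_r$ be as in \eqref{hr}. Fix $L$ so large that the right side of \eqref{far} is at most $q/2$. Put $r=q+qm/20$. Since $\omega(0+)=0$, we have $m\le1/4$ and $r<p$ when $\delta$ is small. We also have $\|x\|_\infty\to0$, and hence $\|a\|_\infty\to0$ uniformly on $\mathcal E_n$. So Lemma \ref{lower}, with $J=\{1\}$ and $h=h_r$, applies to every sequence of values of $X_1$ in $\mathcal E_n$. Its conclusion is therefore uniform over these values.

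Choose $\phi\in\cC$ with
\[
\one_{[0,t]}\le\phi\le\one_{[0,b+1]},\qquad\int\phi h_r\,dF\le r+qm/60 .
\]
By \eqref{overlap} and \eqref{far}, every $\mu\in\mathcal A_n$ satisfies
\[
\int\phi\,d\mu\le\frac q2\|\xa\|^2+(1-\|\xa\|^2)r+\frac{qm}{60}\le r-\frac{qm}{12}+\frac{qm}{60}=q-\frac{qm}{60}.
\]
Thus $\mu([0,t])<q$ on a neighborhood of $\mathcal A_n$ whose radius does not depend on $n$. If $H^{S_n}$ lies in this neighborhood, then $\Delta_n\ge\eps$. Lemma \ref{lower} and \eqref{cost} give
\[
\ell(\eps)\ge-\frac12D(p,r)-\frac\alpha2\,\delta\log\frac{L^2}\delta .
\]
By \eqref{dD}, we have $D(p,r)/2\le\Gamma_y(\eps)-\eps m/50$ for small $m$. Hence, for all small $\delta$,
\[
\ell(\eps)\ge-\Gamma_y(\eps)+\frac{\eps\,\omega(\delta)}{200}-\frac\alpha2\,\delta\log\frac{L^2}\delta .
\]
Since \eqref{G} fails for every $K$, the ratio $\omega(\delta)/(\delta\log(e/\delta))$ is unbounded as $\delta\to0$. So the right side exceeds $-\Gamma_y(\eps)$ for a suitable $\delta$. This proves Theorem \ref{t3}.

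\appendix

\section{Auxiliary lemmas}\label{sA}

\begin{lem}\label{esd}
For every $f\in\cC$ and $\delta>0$,
\[
\lim_{n\to\infty}\frac1n\log\PP\Bigl(\Bigl|\int f\,d(F^{S_n}-F)\Bigr|>\delta\Bigr)=-\infty .
\]
\end{lem}

\begin{proof}
After subtracting a constant and approximating uniformly, we may assume that $\phi(t)=f(t^2)$ is smooth and compactly supported. Put
\[
\Phi(X)=\frac1n\tr f(S(X))=\frac1{2n}\tr\phi(W(X))+\frac{n-N}{2n}f(0).
\]
The function $\phi$ is a difference of two convex Lipschitz functions. As in \cite{GZ}, it follows that $\Phi$ is a difference of two convex functions that are $C/n$-Lipschitz for the Frobenius norm. By interlacing, changing $k$ rows of $X$ changes $\Phi$ by at most $Ck/n$.

Given $\gamma>0$, choose $L$ so that the expectation in \eqref{psi} is smaller than $\gamma$, and let $\hat X=(\psi_L(X_{ij}))$. By Lemmas \ref{lsd} and \ref{tal},
\[
\PP\Bigl(\Bigl|\Phi(\hat X)-\int f\,dF\Bigr|>\delta/2\Bigr)\le e^{-cn^2}
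\]
for some $c>0$ and all large $n$. By the law of large numbers, a row of $X-\hat X$ has squared norm above $\gamma N$ with probability $\pi_n\to0$. There are more than $\gamma n$ such rows with probability at most $2^n\pi_n^{\gamma n}$. Outside this event, $|\Phi(X)-\Phi(\hat X)|\le C(\gamma+\sqrt\gamma)$, which is less than $\delta/2$ for small $\gamma$.
\end{proof}

\begin{lem}\label{self}
If $\xi$ is a centered random variable with finite variance and $u\in\R$, then
\[
\E\exp\bigl(u\xi-\xi^2/2\bigr)\le\exp\bigl(\tfrac14e^{u^2/2}\,\E\xi^2\bigr).
\]
\end{lem}

\begin{proof}
The second derivative of $t\mapsto e^{ut-t^2/2}=e^{u^2/2}e^{-(t-u)^2/2}$ is at most $2e^{-3/2}e^{u^2/2}\le\frac12e^{u^2/2}$. Hence $e^{ut-t^2/2}\le1+ut+\frac14e^{u^2/2}t^2$ for all $t$. Now take expectations.
\end{proof}

The next lemma is a variant of the regularization theorem of \cite{ReV}. We need an exceptional probability whose exponent does not depend on $\delta$, so we include a proof.

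\begin{lem}\label{regular}
For every $\delta>0$ there is $C_\delta$ such that, for large $n$ and with probability at least $1-e^{-n}$, there are sets $I_0,J_0$ of size at most $\delta n$ with $\|X_{I_0^c,J_0^c}\|\le C_\delta\sqrt n$.
\end{lem}

\begin{proof}
Let $I_0$ be the set of rows with squared norm above $2N$. Each row belongs to $I_0$ with probability $o(1)$, so $\PP(|I_0|>\delta n)\le e^{-2n}$ for large $n$. Let $A$ be the matrix $X$ with these rows set to zero, and fix $s\in\{-1,1\}^N$. Lemma \ref{self} with $u=1$ gives, for real $t$,
\[
\E\bigl[e^{t(Xs)_i};\,i\notin I_0\bigr]\le e^{t^2N}\prod_j\E e^{ts_jX_{ij}-t^2X_{ij}^2/2}\le e^{3t^2N/2}.
\]
Thus $\PP(|(As)_i|>r\sqrt N)\le2e^{-r^2/6}$, and so $\E\exp((As)_i^2/(12N))\le3$. The rows of $A$ are independent, so
\[
\PP\Bigl(\max_s\|As\|^2>12N(N+4n)\Bigr)\le2^N3^ne^{-N-4n}\le e^{-2n}.
\]
Outside this event, Lemma \ref{GP} provides weights $\rho_j$ with sum one such that $\|Aa\|^2\le Cn^2\sum_j\rho_ja_j^2$ for all $a$. Take $J_0=\{j:\rho_j>1/(\delta n)\}$.
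\end{proof}

\begin{lem}\label{profile}
Under \eqref{G}, there are vectors $x'=x_n'$ with $\|x-x'\|\to0$ such that, for large $n$,
\[
\frac1n\sum_{i=1}^n\exp\Bigl(\frac{nx_i'^2}{16K}\Bigr)\le2 .
\]
\end{lem}

\begin{proof}
Choose integers $l_n\to\infty$ so slowly that $\|x\|_{(2^{-l})}^2\le2K2^{-l}\log(e2^l)$ for $0\le l\le l_n$. If $2^{-l_n}n\le k\le n$, then $\|x\|^2_{(k/n)}\le4K(k/n)\log(en/k)$. So the $k$th largest of the numbers $nx_i^2$ is at most $4K\log(en/k)$. Let $x'$ be $x$ with its $\lfloor2^{-l_n}n\rfloor$ largest coordinates, in absolute value, set to zero. Then $\|x-x'\|\to0$, and the average in the statement is at most
\[
\frac1n\sum_{k=1}^n(en/k)^{1/4}\le\tfrac43e^{1/4}<2.\qedhere
\]
\end{proof}

\section{Results from the literature}\label{sB}

\begin{lem}[\cite{MP,S95,SC}]\label{lsd}
Under \textup{(A1)--(A3)}, $F^{S_n}$ converges weakly in probability to a nonrandom distribution $F$, which depends only on $y$ and the limiting spectral distribution of $T_N$. It has compact support, has mass $\max(0,1-1/y)$ at $0$, and is continuous on $(0,\infty)$.
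\end{lem}

\begin{lem}[Talagrand \cite{Tal}]\label{tal}
Let $Z$ have independent coordinates bounded by $L$, and let $\Phi$ be convex and $1$-Lipschitz. Then $\PP(|\Phi(Z)-\E\Phi(Z)|>r)\le Ce^{-cr^2/L^2}$ for all $r>0$, with absolute constants $C,c>0$.
\end{lem}

\begin{lem}[Tikhomirov \cite{Tik}]\label{smin}
Let $\nu$ be a nondegenerate law on $\R$ and let $\rho>1$. There are $c>0$ and $k_0$, depending only on $\nu$ and $\rho$, with the following property. If $A$ is a $k\times l$ matrix with i.i.d.\ entries of law $\nu$ and $k\ge\max(k_0,\rho l)$, then the smallest singular value of $A$ exceeds $c\sqrt k$ with probability at least $1-e^{-ck}$.
\end{lem}

\begin{lem}[Grothendieck--Pietsch factorization; see \cite{LLV}]\label{GP}
For every real $n\times N$ matrix $A$ there are $\rho_1,\dots,\rho_N\ge0$ with sum one such that
\[
\|Aa\|^2\le\frac\pi2\Bigl(\max_{s\in\{-1,1\}^N}\|As\|^2\Bigr)\sum_j\rho_ja_j^2\qquad\text{for all }a\in\R^N .
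\]
\end{lem}

\end{document}
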